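\documentclass[12pt,onecolumn]{article}
\usepackage{geometry,times,amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Rigidity of Scoring Rules for Monotone Indirect Elicitation with Parametric Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A property such as skewness can be elicited indirectly by fitting a parametric model to several moments with a weighted sum of proper losses. Hu and Kash observed that the fitted property is usually monotone in each weight. For more than two moments they proved this by assuming that the model, the target and the trajectories of the fit are all linear. We replace these assumptions with a necessary and sufficient condition. It applies to smooth models of any dimension and codimension, for true values near a regular point of the model. For models with at least three parameters, the condition determines the scoring rules. Apart from one exceptional family with four moments, every sub-loss must be the squared error or the inverse Gaussian deviance. In the coordinates that make these losses quadratic, the model must be developable, with the level sets of the target as its rulings. For two-parameter models, the level curves of the target must be graphs of M\"obius maps in a suitable pair of moments. It follows that no smooth proper losses make the fitted skewness of a log-normal, log-logistic, Gamma or Beta model monotone in every weight for all nearby true values and all settings of the other weights.
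\end{abstract}

\section{Introduction}

Many quantities requested from a forecaster, including variance and skewness, do not minimize any expected loss. The usual remedy is to score several moments, add the scores with positive weights, and compute the target from the reported moments. When the reports are confined to a parametric model that misses the truth, the answer depends on both the scores and the weights.

This dependence is known in several fields. \citet{patton} showed that different proper losses rank misspecified forecasts differently. In econometrics, the limit of a misspecified moment estimator depends on its weighting matrix \citep{hall}. \citet{ags} measure the first-order sensitivity of an estimate to each moment, and \citet{act} describe the range of estimates that different weighting matrices produce. These works do not ask whether the estimate moves in one direction as a weight increases.

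\citet{hukash} asked this question, and theirs is the work closest to ours. In simulations they found that the fitted target is nearly always monotone in each weight. They explained the pattern for two sub-properties. For more sub-properties, their Theorem 7.2 assumes a linear model, a linear link and linear trajectories, and they leave open whether the last assumption follows from the first. They suggest that linear approximation covers other models when the truth is nearby, and that the choice of sub-losses is immaterial.

Some related facts are classical. In linear least squares, changing one weight moves the fit along a line \citep{cook}. In demand theory, \citet{pollak} classified the additive objectives with linear expansion paths, and \citet{dq} characterized when each coordinate of an optimizer responds monotonically. Our question differs in that it concerns one nonlinear function of the optimizer, and the direction of monotonicity may depend on the data and on the other weights.

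Our starting point is that, with three or more sub-properties, the other weights can often be balanced so that a given weight has no first-order effect on the target. Linear approximation says nothing at such a balance. Monotonicity, however, forces any trajectory that returns to its initial level of the target to stay on that level throughout. This gives a functional equation linking the losses, the model and the target, and we solve it. Our results are as follows, where $K$ is the number of parameters and $M>K$ is the number of sub-properties.

\begin{itemize}
\item[(1)] Unless $(K,M)=(2,3)$, the pattern holds near a regular point if and only if the level sets of the target are \emph{straight} in the sense of Definition~\ref{def:straight}. Neither linearity nor the restriction $K=M-1$ is needed.
\item[(2)] For $M=K+1$ we give an exact condition for each single weight. This also settles the case $(K,M)=(2,3)$.
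\item[(3)] For $K\ge3$ we list all solutions. The sub-losses must be squared errors or inverse Gaussian deviances, except for one family of quadric models with $(K,M)=(3,4)$.
\item[(4)] For a linear model and link with $K\ge3$, the assumption of linear trajectories is equivalent to the pattern, and both hold only for squared errors.
\item[(5)] The pattern fails for every choice of smooth sub-losses in all four skewness models simulated by Hu and Kash. We also bound the size of the failures, which explains why simulations seldom show them.
\end{itemize}

\section{Preliminaries}

\subsection{Proper losses for linear properties}

As in the examples of \citet{hukash}, the sub-properties are linear: $\hat r_j(\bm p)=E_{X\sim\bm p}[h_j(X)]$, with values in an open interval $I_j$. Under standard regularity conditions, the proper losses for such a property are the Bregman losses of convex functions $\phi_j$ \citep{savage,af}. We consider those whose \emph{curvature} $w_j=\phi_j''$ is positive and smooth, meaning $C^\infty$. Up to a term that does not depend on the report, the expected sub-loss is then
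\begin{equation}\label{eq:loss}
L_j(r;\bm p)=\int_{\hat r_j}^{r}w_j(s)(s-\hat r_j)\,\dd s .
\end{equation}
Every such loss is strictly proper and accuracy-rewarding. Up to a factor of two, $w=1$ gives the squared error $(X-r)^2$, and $w(r)=r^{-3}$ gives the inverse Gaussian deviance $(X-r)^2/(Xr^2)$.

\subsection{M\"obius coordinates}

\begin{definition}[M\"obius coordinate]
A M\"obius coordinate on an interval is a function $z=P(r)/Q(r)$, where $P,Q$ are linearly independent polynomials of degree at most one and $Q>0$ on the interval.
\end{definition}

We write $\Delta=P'Q-PQ'$. This is a nonzero constant, and $\dd z=\Delta Q^{-2}\dd r$. If $w=Q^{-3}$, differentiation shows that
\begin{equation}\label{eq:quadratic}
L(r;\bm p)=\frac{Q(\hat r)}{2\Delta^2}\bigl(z(r)-z(\hat r)\bigr)^2 .
\end{equation}
This identity is a case of the scaled Bregman theorem of \citet{nock}. The loss is a squared error if $Q$ is constant. Otherwise it is the inverse Gaussian deviance after an affine change of the sub-property.

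\section{Main problem}

Let $\Theta\subseteq\R^K$ be open, with $1\le K<M$. The model gives a smooth map $\bm r:\Theta\to\prod_{j=1}^M I_j$ of sub-properties and a smooth target $\gamma(\bm\theta)=t(\bm r(\bm\theta))$. For a true value $\hat{\bm r}$ and weights $\bm c$, the fit $\bm\theta^*_{\bm c}$ minimizes $\sum_jc_jL_j(r_j(\bm\theta);\bm p)$ over $\Theta$. By \eqref{eq:loss}, the critical points of this total loss are the solutions of
\begin{equation}\label{eq:foc}
\sum_{j=1}^M c_j\,w_j(r_j)(r_j-\hat r_j)\,\dd r_j=0 ,
\end{equation}
where $\dd r_j$ is the differential of $r_j$ on $\Theta$.

\begin{definition}[Regular point]
A point $\bm\theta^0$, with $\bm r^0=\bm r(\bm\theta^0)$, is regular if
\begin{itemize}
\item[(R1)] any $K$ of $\dd r_1,\dots,\dd r_M,\dd\gamma$ are linearly independent at $\bm\theta^0$;
\item[(R2)] for every set $B$ of $K+1$ indices, $\bm r_B(\bm\theta)\to\bm r^0_B$ implies $\bm\theta\to\bm\theta^0$;
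\item[(R3)] every vector near $\bm r^0$ equals $\hat{\bm r}(\bm p)$ for some admissible distribution $\bm p$.
\end{itemize}
\end{definition}

\begin{problem}\label{prob}
Let $\bm\theta^0$ be regular. Say that the \emph{pattern holds in $c_i$} if there is a neighborhood of $\bm r^0$ such that, for every $\hat{\bm r}$ in it and every positive $c_{-i}$, the function $c_i\mapsto\gamma(\bm\theta^*_{\bm c})$ is weakly monotone on $(0,\infty)$. The direction may depend on $\hat{\bm r}$ and $c_{-i}$. Say that the \emph{pattern holds} if it holds in every $c_i$. For which models, targets and sub-losses does the pattern hold?
\end{problem}

\begin{remark}
Condition (R1) is a general-position assumption. Condition (R2) rules out distant competing fits, and follows from (R1) if $\Theta$ is a small enough ball. Theorem 7.2 of \citet{hukash} concludes monotonicity for all $\bm p$, $i$ and $c_{-i}$. Problem~\ref{prob} asks for this only near the model, so our necessary conditions are also necessary for their conclusion at every regular point.
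\end{remark}

From now on $\bm\theta^0$ is regular. A \emph{box} is a neighborhood $U$ of $\bm\theta^0$ on which (R1) holds and which is a product of open intervals in the coordinates $(\gamma,r_1,\dots,r_{K-1})$. A statement about ``every level set'' refers to the nonempty sets $\Sigma_\tau=\{\bm\theta\in U:\gamma(\bm\theta)=\tau\}$ for some small box $U$. These are connected manifolds of dimension $K-1$.

\section{Examples \& observations}

Consider the linear model $r_1+r_2+r_3=0$, the linear target $\gamma=r_1-r_3$, and the true value $\hat{\bm r}=(0,-\varepsilon,0)$ with $\varepsilon>0$.

\begin{example}\label{ex:fail}
Let $w_1=w_2=1$ and $w_3(r)=e^r$. The fit solves
\[
c_1r_1=c_2(r_2+\varepsilon)=c_3r_3e^{r_3}.
\]
The three errors have the same sign and sum to $\varepsilon$, so they are positive. As $c_2$ increases from $0$ to $\infty$, both $r_1$ and $r_3$ increase from $0$ until their sum is $\varepsilon$. Taking $c_3/c_1=e^{-\varepsilon/4}$ gives $\gamma=r_3(e^{r_3-\varepsilon/4}-1)$. This starts at $0$, becomes negative, returns to $0$ at $r_1=r_3=\varepsilon/4$, and then becomes positive.
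\end{example}

\begin{example}\label{ex:curved}
Change $w_1$ to $e^r$ as well. The trajectory is now $\psi(r_1)-\psi(r_3)=\log(c_3/c_1)$, where $\psi(r)=r+\log r$. It is curved unless $c_1=c_3$. Since $\psi$ is increasing and concave, $r_1-r_3$ is monotone along it for every $c_1$ and $c_3$.
\end{example}

Thus a linear model does not ensure linear trajectories, curved trajectories can still be monotone, and the sub-losses matter however small $\varepsilon$ is.

\section{Elementary theoretical framework}

We first need control of the fit that is uniform in the weights.

\begin{lemma}\label{lem:local}
There is a ball $V$ around $\bm\theta^0$ with the following property. For every neighborhood $U\subseteq V$ of $\bm\theta^0$ there is a neighborhood of $\bm r^0$ such that, for all $\hat{\bm r}$ in it and all $\bm c\ge0$ with at least $K+1$ positive entries, the total loss has exactly one critical point in $V$. This point lies in $U$, is the unique global minimizer, and is continuous in $\bm c$.
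\end{lemma}

The proof is in Appendix~\ref{app:local}. Limits of monotone functions are monotone, so we may let weights tend to zero. Hence \emph{the pattern is inherited by every sub-problem that keeps only $K+1$ of the sub-properties}.

\subsection{A sufficient condition}

\begin{definition}[Straight level set]\label{def:straight}
A level set $\Sigma$ is straight if there are M\"obius coordinates $z_j=P_j(r_j)/Q_j(r_j)$ on the intervals $r_j(\Sigma)$, possibly depending on $\Sigma$, such that
\begin{itemize}
\item[(S1)] $\Sigma$ is flat in $\bm z$, that is, $\bm z(\Sigma)$ lies in an affine subspace of dimension $K-1$;
\item[(S2)] the space of relations $\mathcal K=\{\bm\alpha\in\R^M:\sum_j\alpha_jw_j(r_j)Q_j(r_j)\,\dd r_j=0\}$ is the same at all points of $\Sigma$.
\end{itemize}
\end{definition}

The differentials in (S2) are taken on $\Theta$, not only along $\Sigma$. For squared errors and $\bm z=\bm r$, the condition says that the tangent space of the model is constant along $\Sigma$.

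\begin{theorem}\label{thm:sufficient}
If every level set is straight, then the pattern holds.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:local} to a small box, and fix $\hat{\bm r}$, $i$ and $c_{-i}$. If $r_i=\hat r_i$ at some point of the trajectory, that point is critical for every $c_i$, so the trajectory is constant. Otherwise $r_i-\hat r_i$ keeps one sign, by continuity.

Suppose that $c_i'<c_i''$ give fits $\bm z',\bm z''$ on the same level set $\Sigma$. The set $\bm z(\Sigma)$ is convex, because it is flat and $(z_1,\dots,z_{K-1})$ ranges over a product of intervals. Put $e_j=(r_j-\hat r_j)/Q_j(r_j)$, which is an affine function of $z_j$. By \eqref{eq:foc}, a point of $\Sigma$ is critical exactly when $(c_je_j)_j\in\mathcal K$. Therefore, for $\mu\in[0,1]$, the point $(1-\mu)\bm z'+\mu\bm z''$ is critical for the weight
\[
c_i=\frac{(1-\mu)c_i'e_i'+\mu c_i''e_i''}{(1-\mu)e_i'+\mu e_i''}.
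\]
As $e_i'$ and $e_i''$ have the same sign, these weights cover $[c_i',c_i'']$. By uniqueness, the fit stays on $\Sigma$ over this interval. A continuous function that is constant between any two points where it takes equal values is monotone.
\end{proof}

For $K=1$ the level sets are points, so the pattern always holds. Sections~\ref{sec:two} and~\ref{sec:high} prove the converse of Theorem~\ref{thm:sufficient} whenever $(K,M)\ne(2,3)$.

\subsection{The exact condition for one weight}

Let $M=K+1$. The model has a smooth normal vector $\bm n$, defined up to scale by $\sum_jn_j\,\dd r_j=0$. By (R1), no $n_j$ vanishes. Choose coefficients with $\dd\gamma=\sum_jt_j\,\dd r_j$, for instance $t_j=\partial t/\partial r_j$, and put
\[
\kappa_j=t_j/n_j,\qquad \xi_j=w_j(r_j)/n_j .
\]
Another choice of coefficients shifts all $\kappa_j$ equally. The $\kappa_j$ are distinct by (R1). Call $i$ \emph{outer} if $\kappa_i(\bm\theta^0)$ is the largest or the smallest of them, and \emph{inner} otherwise.

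\begin{theorem}\label{thm:single}
Let $M=K+1$. If $i$ is outer, the pattern holds in $c_i$. If $i$ is inner, the pattern holds in $c_i$ if and only if, on every level set, the $2K$ functions
\[
\xi_j,\quad r_j\xi_j\qquad(j\ne i)
\]
span a vector space of dimension $K$.
\end{theorem}

\textit{Sketch of proof.} The outer case is a first-order computation. For the inner case, the trajectory starts at the model point $\bm y$ that matches every sub-property except the $i$-th. Suitable weights send it through any nearby point $\bm x$ in a certain orthant at $\bm y$. If $\gamma(\bm x)=\gamma(\bm y)$, monotonicity forces its initial direction to be tangent to the level set. This gives an identity $\sum_{j\ne i}b_j(\bm y)\xi_j(\bm x)(x_j-y_j)=0$, which makes two subspaces of $\R^{2K}$ orthogonal. Each has dimension at least $K$, so each has dimension exactly $K$. Conversely, the same identity lets us factor the first-order term out of the change in $\gamma$. Appendix~\ref{app:single} gives the full proof.

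\section{Extensive analysis for two-parameter models}\label{sec:two}

\subsection{Theoretical results}

\begin{theorem}\label{thm:two}
Let $K=2$.
\begin{itemize}
\item[(a)] Let $M=3$, with outer indices $j,k$. The pattern holds if and only if, on every level curve, $r_k=f(r_j)$ for a M\"obius map $f$, and $|f'(r_j)|^{1/2}\,\xi_k/\xi_j$ is constant.
\item[(b)] Let $M\ge4$. The pattern holds if and only if every level curve is straight.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The functions $\xi_j$ and $r_j\xi_j$ are independent on a level curve. So the condition in Theorem~\ref{thm:single} says that $\xi_k=Q(r_j)\xi_j$ and $r_k\xi_k=P(r_j)\xi_j$ for polynomials $P,Q$ of degree at most one. They are independent because $r_k$ is not constant. Since $f=P/Q$ has $|f'|^{1/2}=|\Delta|^{1/2}/|Q|$, this is the stated condition.

(b) Only necessity remains. Let $s$ be one of the $r_j$, and write $\dd r_j=r_j'(\dd s+\beta_j\,\dd\gamma)$, where $r_j'$ is the derivative in $s$ along the level curve. By (R1), $r_j'\ne0$, and we may renumber so that $\beta_1<\dots<\beta_M$. In the sub-problem with indices $j<i<k$ we can take
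\[
n_j=\frac{\beta_k-\beta_i}{r_j'},\qquad n_k=\frac{\beta_i-\beta_j}{r_k'},\qquad
\dd\gamma=\frac{\dd r_k/r_k'-\dd r_j/r_j'}{\beta_k-\beta_j}.
\]
Thus $\kappa_j<\kappa_i=0<\kappa_k$, and $i$ is inner.

Fix a level curve. By (a), $r_j$ and $r_k$ are related by a M\"obius map whenever $k-j\ge2$. For $M\ge4$ these pairs connect all the indices. Hence there are M\"obius coordinates with $z_j=s$ on the curve for all $j$, which gives (S1). Also, $Q_j$ is a constant multiple of $|r_j'|^{1/2}$.

Put $\eta_j=w_jQ_j\,\dd r_j$ and $[jk]=\det(\eta_j,\eta_k)\neq0$, and write $\sim$ for a constant ratio along the curve. For $j<i<k$, part (a) shows that
\[
\frac{[ik]}{[ji]}=\frac{w_kQ_k\,n_j}{w_jQ_j\,n_k}
\]
is constant. So for $i<j<k<l$ we have $[jl]\sim[ij]\sim[jk]\sim[kl]\sim[ik]$. The Pl\"ucker identity $[ij][kl]-[ik][jl]+[il][jk]=0$ adds $[il]$ to this list. All brackets therefore have constant ratios, and Cramer's rule gives (S2).
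\end{proof}

The case $(K,M)=(2,3)$ is special because its condition does not involve the inner sub-loss.

\begin{example}\label{ex:zero}
In a zero-inflated model the moments are $r_j=\pi m_j(\tau)$. Let the target be $\tau$, such as the rate of a zero-inflated Poisson distribution, and let $w_j(r)=r^a$ for a common real $a$. With $\bm z=\bm r$ the level curves are flat. The relations in (S2) are $\sum_j\alpha_jm_j^{a+1}=\sum_j\alpha_jm_j^am_j'=0$, which do not involve $\pi$. So the pattern holds at every regular point of this nonlinear model, for any number of moments.
\end{example}

\subsection{Correspondence to the skewness experiments}

The M\"obius requirement in Theorem~\ref{thm:two}(a) does not involve the losses. When it fails, no choice of sub-losses can restore the pattern.

\begin{corollary}\label{cor:skew}
Let the sub-properties be the first three moments and let the target be skewness. For the log-normal, log-logistic, Gamma and Beta models, the pattern fails at every regular point, for all sub-losses of the form \eqref{eq:loss}. If all distributions on the support with three finite moments are admissible, the regular points are dense.
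\end{corollary}

\textit{Sketch of proof.} The first three models are scale families. Their level curves satisfy $r_k\propto r_j^{k/j}$, which is not a M\"obius relation. For the Beta model, the level curves are conics on which $r_1,r_2,r_3$ have degrees $2,4,6$. See Appendix~\ref{app:cor}.

\begin{remark}\label{rem:size}
This is consistent with the simulations of \citet{hukash}. Let $M=K+1$, and let the truth be within $\varepsilon$ of the model. In the notation of Appendix~\ref{app:single}, the trajectory has a parameter $\lambda$ that ranges over an interval of length $O(\varepsilon)$, and $\dd\gamma/\dd\lambda=\bm b\cdot\bm D+O(\varepsilon)$. Here $\bm D$ is the normalized vector of the reciprocals of $c_{-i}$. A failure therefore needs $\bm D$ to lie in a strip of width $O(\varepsilon)$, and then $\gamma$ varies by only $O(\varepsilon^2)$. An experiment with one fixed $c_{-i}$ will usually miss this strip.
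\end{remark}

\section{Extensive analysis for higher-dimensional models}\label{sec:high}

\subsection{Theoretical results}

Example~\ref{ex:zero} allows every power curvature. Our main theorem shows that this freedom disappears when there is a third parameter.

\begin{theorem}\label{thm:rigid}
Let $M>K\ge3$. The following statements are equivalent.
\begin{itemize}
\item[(a)] The pattern holds.
\item[(b)] Every level set is straight.
\item[(c)] There are M\"obius coordinates $z_j=P_j/Q_j$ near $r_j^0$, the same for all levels, in which every level set is flat and one of the following holds locally.
\begin{itemize}
\item[(I)] Each $w_j$ is a constant multiple of $Q_j^{-3}$, and the tangent space of the model in the coordinates $\bm z$ is constant along each level set.
\item[(II)] $(K,M)=(3,4)$, each $w_j$ is a constant multiple of $P_jQ_j^{-4}$, and the model lies in a quadric $\sum_j\alpha_jz_j^2=0$ with all $\alpha_j\ne0$.
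\end{itemize}
\end{itemize}
If $M=K+1$, they are also equivalent to the pattern holding in two inner weights.
\end{theorem}

In case (I), each sub-loss is locally a squared error or an inverse Gaussian deviance, and $z_j$ is the coordinate in which \eqref{eq:quadratic} makes it quadratic. The geometric condition says that the model is developable, with the level sets as its rulings.

\textit{Sketch of proof.} For $M=K+1$, two inner weights force all the functions $\xi_j,r_j\xi_j$ into one $K$-dimensional space. Differentiating $\sum_jn_j\,\dd r_j=0$ shows that the $M$ planes $\operatorname{span}(\xi_j,r_j\xi_j)$ share a line, and this line supplies the M\"obius coordinates. The same relation then takes the form $\sum_jv_j(z_j)\,\dd z_j=0$ on an affine space. The $v_j$ must be constant if that space has dimension at least three, and affine if it has dimension two. Larger $M$ is handled through sub-problems. Appendix~\ref{app:rigid} gives the full proof.

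\begin{example}
Both cases contain nonlinear models. For (I), use squared errors and mix $K-1$ known distributions with one member $\bm q_\tau$ of a one-parameter family. Let the mixing proportions be free and let the target be $\tau$. For fixed $\tau$, the moments are affine in the proportions and the tangent space does not depend on them. So the pattern holds at every regular point.

For (II), let $w_j(r)=r$ on $(0,\infty)$. Let the model say that the vectors $(r_1,r_2)$ and $(r_3,r_4)$ have equal length, and let the target be the signed angle between them. The point with $(r_1,r_2)=(2,1)$ and angle $\pi/4$ is regular.
\end{example}

\begin{remark}
One inner weight would not suffice in Theorem~\ref{thm:rigid}. Given any sub-losses, the model $\sum_j\phi_j'(r_j)=\text{const}$ has $\xi_j\equiv1$. By Theorem~\ref{thm:single}, the pattern holds in $c_i$ whenever $\gamma$ is affine in $\bm r_{-i}$.
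\end{remark}

\subsection{Correspondence to linear models and scale families}

\begin{corollary}\label{cor:linear}
Suppose that $\bm r$ and $\gamma$ are affine in $\bm\theta$.
\begin{itemize}
\item[(a)] If $K\ge3$, the pattern holds if and only if each $w_j$ is constant near $r_j^0$.
\item[(b)] If $(K,M)=(2,3)$, let $\bm v\in\R^3$ be the direction of the level lines. The pattern holds if and only if there is a real $a$ such that $w_j(r)\propto e^{ar/v_j}$ near $r_j^0$ for both outer indices $j$.
\end{itemize}
\end{corollary}

In this setting squared errors give linear trajectories \citep{cook}, and linear trajectories give the pattern. So for $K\ge3$, near a regular point, the trajectory assumption of Hu and Kash is equivalent both to their conclusion and to the use of squared errors. For $(K,M)=(2,3)$ it is stronger than necessary, as Example~\ref{ex:curved} illustrates.

\begin{corollary}\label{cor:scale}
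Let $X>0$, and let the sub-properties be moments of distinct positive orders. Suppose that $K\ge2$, that the model is closed under rescaling of $X$, and that the target is scale-invariant. Then the pattern fails at every regular point, for all sub-losses of the form \eqref{eq:loss}.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Conclusions}

We have determined when an indirectly elicited property is monotone in every weight near a regular point of the model. Linearity can be replaced by straightness of the level sets, which is necessary and sufficient except for two parameters and three sub-properties. That case has its own exact condition. The choice of sub-losses is irrelevant to the pattern for one-parameter models, constrained for two-parameter models, and almost completely determined for larger models.

\section{Discussion}

Our sufficient conditions concern true values near the model. Far from it the global minimizer can jump, and we make no sufficiency claim there. Remark~\ref{rem:size} shows that the failures are small near a model of codimension one, but we do not know how large they become under serious misspecification. Condition (R1) excludes, for example, a target that depends on fewer than $K$ sub-properties, and such targets may admit more losses. Finally, the proofs use the factor $r-\hat r_j$ in \eqref{eq:loss}. Quantiles and expectiles would lead to different functional equations.

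\appendix

\section{Proofs for the elementary framework}

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

Let $J$ be the Jacobian of $\bm r$, let $\Omega=\operatorname{diag}(c_jw_j(r_j))$, and put $\Lambda=(J^T\Omega J)^{-1}J^T\Omega$. Near $\bm\theta^0$, equation \eqref{eq:foc} is equivalent to $\Phi_{\bm c}(\bm\theta):=\Lambda(\bm r(\bm\theta)-\hat{\bm r})=0$. Jacobi's formula for weighted least squares \citep[see][]{bt} states that
\[
\Lambda\bm v=\sum_{|A|=K}\pi_AJ_A^{-1}\bm v_A,\qquad
\pi_A\propto\det(J_A)^2\prod_{j\in A}c_jw_j(r_j),\qquad\sum_A\pi_A=1,
\]
where $J_A$ consists of the rows in $A$. Put $g_A=\det(J_A)^2\prod_{j\in A}w_j$. This is positive near $\bm\theta^0$ and does not involve $\bm c$. Since
\[
\nabla\pi_A=\pi_A\Bigl(\nabla\log g_A-\sum_{A'}\pi_{A'}\nabla\log g_{A'}\Bigr),
\]
the derivative of $\Lambda$ is bounded near $\bm\theta^0$, uniformly in $\bm c$. As $\Lambda J=I$, we get $D\Phi_{\bm c}=I+O(|\bm r(\bm\theta)-\hat{\bm r}|)$. So on a small ball $V$, and for $\hat{\bm r}$ near $\bm r^0$,
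\begin{equation}\label{eq:inj}
|\Phi_{\bm c}(\bm\theta)-\Phi_{\bm c}(\bm\theta')|\ge\tfrac12|\bm\theta-\bm\theta'|\qquad\text{for all }\bm c .
\end{equation}
Hence $V$ contains at most one critical point.

Let $U'$ be an open ball around $\bm\theta^0$ whose closure lies in $U$. Let $B$ index the $K+1$ largest weights, and let $c_k$ be the smallest of these. By (R2) and \eqref{eq:loss}, there is $\delta>0$ such that $\max_{j\in B}L_j\ge\delta$ outside $U'$ for all $\hat{\bm r}$ near $\bm r^0$. So the total loss is at least $c_k\delta$ outside $U'$.

By the inverse function theorem, some point of $U'$ matches $\hat r_j$ for all $j\in B\setminus\{k\}$, and this point tends to $\bm\theta^0$ as $\hat{\bm r}\to\bm r^0$. All remaining weights are at most $c_k$, so its total loss is less than $c_k\delta$ once $\hat{\bm r}$ is close enough to $\bm r^0$. There are finitely many pairs $(B,k)$, so this closeness does not depend on $\bm c$. A global minimizer therefore exists, and every global minimizer is a critical point in $U'$. Continuity follows from \eqref{eq:inj}, because $\Phi_{\bm c}$ is continuous in $\bm c$. \qed

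\subsection{Proof of Theorem~\ref{thm:single}}\label{app:single}

The proof uses the classical dimension count for equations of the form $\sum_kf_k(x)g_k(y)=0$ \citep{aczel}, together with the following lower bound.

\begin{lemma}\label{lem:dim}
Let $K\ge2$, and let $A$ be a set of at least $K-1$ indices. Let $f_j$, $j\in A$, be smooth, nowhere zero functions on an open piece of a level set $\Sigma$, and put $\bm f=(f_j,r_jf_j)_{j\in A}$. At each point, $\bm f$ and its derivatives along a basis of the tangent space of $\Sigma$ are $K$ independent vectors. In particular, the entries of $\bm f$ span a space of dimension at least $K$.
\end{lemma}

\begin{proof}
If $\partial_{\bm v}\bm f$ is a multiple of $\bm f$, then $\partial_{\bm v}r_j=0$ for all $j\in A$. Also $\partial_{\bm v}\gamma=0$, so $\bm v=0$ by (R1). The last claim holds because the span of the entries of $\bm f$ and the span of its values have the same dimension.
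\end{proof}

Replacing a sub-property by its negative changes neither the problem, nor the $\kappa_j$, nor the span in the theorem. So assume that all $n_j>0$. Use $\bm x=\bm r_{-i}$ as coordinates near $\bm\theta^0$, and write $r_i=F(\bm x)$. For $j\ne i$,
\[
\partial_jF=-n_j/n_i<0,\qquad\partial_j\gamma=n_j(\kappa_j-\kappa_i)\ne0 .
\]

\paragraph{Step 1: the trajectories.}
Put $\bm y=\hat{\bm r}_{-i}$ and $\bm y^0=\bm r^0_{-i}$. Equation \eqref{eq:foc} says that, for some $\lambda$,
\begin{equation}\label{eq:lambda}
c_j\xi_j(\bm x)(x_j-y_j)=\lambda\quad(j\ne i),\qquad c_i\xi_i(\bm x)(F(\bm x)-\hat r_i)=\lambda .
\end{equation}
By the implicit function theorem, the equations $u_j=\xi_j(\bm x)(x_j-y_j)$ have a unique smooth local solution $\bm x=\chi(\bm u,\bm y)$, with $\chi(0,\bm y)=\bm y$. Define
\[
G(\bm u,\bm y)=\gamma(\chi(\bm u,\bm y))-\gamma(\bm y),\qquad
b_j(\bm y)=\frac{\partial G}{\partial u_j}(0,\bm y)=\frac{\partial_j\gamma(\bm y)}{\xi_j(\bm y)} .
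\]
Rescale $\bm c$ so that the entries of $\bm D=(1/c_j)_{j\ne i}$ sum to one. The first equations in \eqref{eq:lambda} become $\bm x=\chi(\lambda\bm D,\bm y)$.

For small $|\lambda|$, the derivative of $\lambda\mapsto F(\chi(\lambda\bm D,\bm y))$ is negative and bounded away from zero, uniformly in $\bm D$. So this function equals $\hat r_i$ at a unique small $\bar\lambda=O(|F(\bm y)-\hat r_i|)$. If $\bar\lambda=0$, the truth lies on the model and the trajectory is constant. Otherwise, for $\lambda$ strictly between $0$ and $\bar\lambda$, the last equation in \eqref{eq:lambda} defines a positive continuous function $c_i(\lambda)$, with limits $0$ and $\infty$ at the two ends. It is injective by the uniqueness in Lemma~\ref{lem:local}. Thus $\lambda$ is a monotone reparametrization of $c_i\in(0,\infty)$.

Every small $\bar\lambda$ arises from some $\hat r_i$ near $r_i^0$. The pattern in $c_i$ is therefore equivalent to the following statement.
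\begin{itemize}
\item[($*$)] There is $\lambda_0>0$ such that $\lambda\mapsto G(\lambda\bm D,\bm y)$ is monotone on $[0,\lambda_0]$ and on $[-\lambda_0,0]$, for all $\bm y$ near $\bm y^0$ and all positive $\bm D$ with sum one.
\end{itemize}
If $i$ is outer, the $b_j$ share a sign, so $\bm b(\bm y)\cdot\bm D$ is bounded away from zero. The derivative in ($*$) is $\bm b(\bm y)\cdot\bm D+O(\lambda)$, so ($*$) holds.

From now on $i$ is inner. Define two vectors in $\R^{2K}$ by
\[
\bm f(\bm x)=(\xi_j(\bm x),\,x_j\xi_j(\bm x))_{j\ne i},\qquad
\bm g(\bm y)=(-y_jb_j(\bm y),\,b_j(\bm y))_{j\ne i}.
\]
If $\bm x=\chi(\bm u,\bm y)$, then
\begin{equation}\label{eq:pair}
\bm g(\bm y)\cdot\bm f(\bm x)=\sum_{j\ne i}b_j(\bm y)\xi_j(\bm x)(x_j-y_j)=\bm b(\bm y)\cdot\bm u .
\end{equation}

\paragraph{Step 2: necessity.}
Assume ($*$). The gradient of $\gamma$ has entries of both signs, so the level set through $\bm y^0$ has a strictly positive tangent vector. Choose a nearby point $\bm y^1$ on it with $\bm y^1<\bm y^0$ in every coordinate. Then choose a small neighborhood $U^1$ of $\bm y^1$ and a small box $U$, such that $\bm y<\bm x$ for all $\bm y\in U^1$ and $\bm x\in U$, and such that $\gamma(U)\subseteq\gamma(U^1)$.

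Take $\bm x\in U$ and $\bm y\in U^1$ with $\gamma(\bm x)=\gamma(\bm y)=\tau$. Then $\bm x=\chi(\bm u,\bm y)$ for a small positive $\bm u$, and $G(\bm u,\bm y)=0=G(0,\bm y)$. By ($*$), $G(s\bm u,\bm y)=0$ for all $s\in[0,1]$. Differentiating at $s=0$ and using \eqref{eq:pair} gives $\bm g(\bm y)\cdot\bm f(\bm x)=0$.

For fixed $\tau$, the span of these vectors $\bm f(\bm x)$ is thus orthogonal to the span of these vectors $\bm g(\bm y)$. By Lemma~\ref{lem:dim}, both spans have dimension at least $K$. They lie in $\R^{2K}$, so both have dimension $K$.

\paragraph{Step 3: sufficiency.}
Assume that the values of $\bm f$ on each level set $\Sigma$ span a $K$-dimensional space, and let $\bm y\in\Sigma$. By Lemma~\ref{lem:dim}, this space is spanned by $\bm f(\bm y)$ and the derivatives $\partial_{\bm v}\bm f(\bm y)$ with $\bm v$ tangent to $\Sigma$. By \eqref{eq:pair},
\[
\bm g(\bm y)\cdot\bm f(\bm y)=0,\qquad
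\bm g(\bm y)\cdot\partial_{\bm v}\bm f(\bm y)=\sum_{j\ne i}b_j\xi_jv_j=\partial_{\bm v}\gamma=0 .
\]
So $\bm g(\bm y)\cdot\bm f(\bm x)=0$ for all $\bm x,\bm y\in\Sigma$. In other words, near $(0,\bm y^0)$, the equation $G(\bm u,\bm y)=0$ implies $\bm b(\bm y)\cdot\bm u=0$.

Replace one coordinate of $\bm u$ by $\zeta=\bm b(\bm y)\cdot\bm u$, so that $\partial G/\partial\zeta=1$ at $\bm u=0$. By the implicit function theorem, $G$ has a zero with small $\zeta$ for each nearby value of the remaining variables. We have just shown that this zero has $\zeta=0$. So $G$ vanishes on $\{\zeta=0\}$, and hence
\[
G(\bm u,\bm y)=(\bm b(\bm y)\cdot\bm u)\,H(\bm u,\bm y)
\]
for a smooth $H$ with $H(0,\bm y)=1$. It follows that
\[
\frac{\dd}{\dd\lambda}G(\lambda\bm D,\bm y)=(\bm b(\bm y)\cdot\bm D)\,(1+O(\lambda))
\]
uniformly in $\bm D$ and $\bm y$. This proves ($*$). \qed

\section{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}

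Under (c), $w_jQ_j\,\dd r_j$ is a constant multiple of $\dd z_j$ in case (I) and of $z_j\,\dd z_j$ in case (II). In case (I), the relations among the $\dd z_j$ are constant on each level set. In case (II), the relations among the $z_j\,\dd z_j$ are the multiples of $\bm\alpha$. So (c) implies (b), and (b) implies (a) by Theorem~\ref{thm:sufficient}.

In Steps 1--5 we let $M=K+1$, assume the pattern in two inner weights, and derive (c). There are $K-1\ge2$ inner indices, so this covers (a). Step 6 treats larger $M$. As before, we take all $n_j>0$. We need the following count, which is standard in bounds on the rank of a web \citep{web}.

\begin{lemma}\label{lem:powers}
Suppose that any $N$ of $m\ge N$ linear forms on $\R^N$ are independent. If $m-1\le s(N-1)$, then their $s$-th tensor powers are independent.
\end{lemma}

\begin{proof}
Fix one form, and split the others into $s$ groups of size at most $N-1$. For each group, choose a vector annihilated by the group but not by the fixed form. Evaluating a relation on these $s$ vectors shows that the coefficient of the fixed form is zero.
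\end{proof}

\paragraph{Step 1: one space of functions.}
Let $i,i'$ be the two inner indices, and fix a level set $\Sigma$. Let $\Pi_j$ be the plane of functions on $\Sigma$ spanned by $\ell_j:=\xi_j$ and $m_j:=r_j\xi_j$. By Theorem~\ref{thm:single}, both $\sum_{j\ne i}\Pi_j$ and $\sum_{j\ne i'}\Pi_j$ have dimension $K$. By Lemma~\ref{lem:dim}, their common subspace $\sum_{j\ne i,i'}\Pi_j$ has dimension at least $K$. Hence $W=\sum_j\Pi_j$ has dimension $K$.

Send $(\mu,\bm\theta)\in(0,\infty)\times\Sigma$ to $\mu$ times evaluation at $\bm\theta$, an element of $W^*$. This map is a local diffeomorphism by Lemma~\ref{lem:dim}. It is injective because the image point determines each $r_j=m_j/\ell_j$. So its image is a connected open cone $\mathcal C\subseteq W^*$, on which the elements of $W$ are linear functions. In Steps 1 and 2, differentials are taken on $\mathcal C$ and regarded as elements of $W$.

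By (R1), any $K-1$ of the $\dd r_j$ are independent on $\mathcal C$. At $u\in\mathcal C$, the elements of $\Pi_j$ that vanish at $u$ are the multiples of
\begin{equation}\label{eq:contract}
\ell_j(u)m_j-m_j(u)\ell_j=\ell_j(u)^2\,\dd r_j .
\end{equation}
Since $K-1\ge2$, the planes $\Pi_j$ are distinct.

The relation $\sum_jn_j\,\dd r_j=0$ gives $\sum_jw_j(r_j)\,\dd r_j/\ell_j=0$ on $\mathcal C$. Taking its exterior derivative yields
\begin{equation}\label{eq:wedge}
\sum_jf_j\,\ell_j\wedge m_j=0,\qquad f_j:=w_j(m_j/\ell_j)/\ell_j^3 .
\end{equation}

\paragraph{Step 2: the planes share a line.}
Let $\mathcal A=\{\bm\alpha\in\R^M:\sum_j\alpha_j\,\ell_j\wedge m_j=0\}$. By \eqref{eq:wedge}, $(f_j(u))_j\in\mathcal A$ for all $u\in\mathcal C$. Contracting with $u$ and using \eqref{eq:contract} shows that $\sum_j\alpha_j\ell_j(u)^2\,\dd r_j=0$ for every $\bm\alpha\in\mathcal A$. So a nonzero element of $\mathcal A$ has at most one zero entry, and $\dim\mathcal A$ is $1$ or $2$.

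Each $f_j$ is positive, is homogeneous of degree $-3$, and depends only on $\ell_j$ and $m_j$. Fix $u\in\mathcal C$. By Euler's identity, $\dd f_j(u)$ is a nonzero element of $\Pi_j$. Likewise, the Hessian $H_j:W^*\to W$ of $f_j$ at $u$ is nonzero, and its range lies in $\Pi_j$.

If $\dim\mathcal A=1$, the $f_j$ are constant multiples of one another. Then $\dd f_1(u)$ lies in every $\Pi_j$.

Suppose that $\dim\mathcal A=2$. Any two entries are then coordinates on $\mathcal A$. So for distinct $j,k,l$ we have $f_l=af_j+bf_k$ with nonzero constants $a,b$, and therefore $H_l=aH_j+bH_k$. Assume that $\Pi_j\cap\Pi_k=0$. Then $\ker H_l=\ker H_j\cap\ker H_k$. The range of a symmetric map is the annihilator of its kernel, so
\[
\operatorname{ran}H_j\oplus\operatorname{ran}H_k=\operatorname{ran}H_l\subseteq\Pi_l .
\]
The left side has dimension at least two, so it equals $\Pi_l$. As $M\ge4$, there are two choices of $l$, and this contradicts the distinctness of the planes.

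Hence any two of the planes meet in a line. Planes that meet pairwise either share a line or lie in one three-dimensional space. In the latter case $K=3$ and $M=4$, so the four bivectors $\ell_j\wedge m_j$ span a space of dimension $4-\dim\mathcal A=2$. Each is then a combination of the first two. A nonzero $\ell\in\Pi_1\cap\Pi_2$ therefore satisfies $\ell\wedge\ell_j\wedge m_j=0$ for all $j$, and lies in every $\Pi_j$.

In all cases there is a nonzero $\ell\in\bigcap_j\Pi_j$.

\paragraph{Step 3: the sub-losses.}
The function $\ell$ has no zero on $\mathcal C$, since at a zero \eqref{eq:contract} would make all the $\dd r_j$ proportional. So we may take $\ell>0$. On $\Sigma$, write $\ell=\xi_jQ_j(r_j)$, where $Q_j>0$ has degree at most one. Complete $Q_j$ to a M\"obius coordinate $z_j=P_j/Q_j$. The functions $1,z_1,\dots,z_M$ lie in the $K$-dimensional space $\ell^{-1}W$, so $\Sigma$ is flat in $\bm z$.

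Since $n_j=w_jQ_j/\ell$, the following relation between differentials on $\Theta$ holds at every point of $\Sigma$:
\begin{equation}\label{eq:abel}
\sum_jv_j(z_j)\,\dd z_j=0,\qquad v_j(z_j):=w_j(r_j)Q_j(r_j)^3/\Delta_j .
\end{equation}
Restrict it to the flat set $\bm z(\Sigma)$. There the $\dd z_j$ are $K+1$ constant forms, any $K-1$ of which are independent. Differentiating once and twice gives
\[
\sum_jv_j'(z_j)\,(\dd z_j)^{\otimes2}=0,\qquad\sum_jv_j''(z_j)\,(\dd z_j)^{\otimes3}=0 .
\]
Apply Lemma~\ref{lem:powers} with $N=K-1$. If $K\ge4$, the squares are independent, so every $v_j$ is constant. If $K=3$, the four cubes are independent, so every $v_j$ is affine. Any three of the squares are also independent, so the four slopes are either all zero or all nonzero.

Thus, on the intervals $r_j(\Sigma)$, either $w_j\propto Q_j^{-3}$ for all $j$, or $K=3$ and $w_j\propto P_jQ_j^{-4}$ for all $j$ after a new choice of the $P_j$. We call these the first and second types.

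\paragraph{Step 4: the coordinates do not depend on the level.}
The map $(\gamma,r_j)$ is a submersion, so $r_j(\Sigma_\tau)$ contains a fixed neighborhood of $r_j^0$ for all $\tau$ near $\gamma(\bm\theta^0)$. On this neighborhood $w_j$ is a rational function. In the first type it is constant or has a pole of order three. In the second type it is affine and nonconstant or has a pole of order four. So $w_j$ determines the type, and it determines $Q_j$ up to scale. In the second type it also determines $P_j$ up to scale. In the first type, another choice of $P_j$ only changes $z_j$ affinely.

After shrinking the box, we can therefore use the same $z_j$ for all levels. In the first type, \eqref{eq:abel} says that the normal direction of the model in the coordinates $\bm z$ is constant on each level set. This is case (I).

\paragraph{Step 5: the second type.}
Here \eqref{eq:abel} reads $\sum_j\alpha_j(\tau)z_j\,\dd z_j=0$ on $\Sigma_\tau$, with all $\alpha_j(\tau)\ne0$. Normalize $\alpha_1=1$. The normal direction is smooth and no $z_j$ vanishes, so $\bm\alpha$ is smooth in $\tau$.

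Let $T\subset\R^4$ be the plane of directions of $\bm z(\Sigma_\tau)$. For the nondegenerate form $\sum_j\alpha_j(\tau)z_j^2$, the relation says that $\bm z(\Sigma_\tau)\subseteq T^\perp$. Taking differences of points gives $T\subseteq T^\perp$, and so $T=T^\perp$ by dimension. Hence $\bm z(\Sigma_\tau)\subseteq T$, and
\[
\sum_j\alpha_j(\gamma)z_j^2=0
\]
throughout the box. Differentiating this identity and using the relation again gives $\sum_{j\ge2}\alpha_j'(\tau)z_j^2=0$ on $\Sigma_\tau$. These three squares are independent on $T$, so $\bm\alpha$ is constant. This is case (II). We have also shown that each level set lies in a \emph{linear} plane.

\paragraph{Step 6: more sub-properties.}
Let $M\ge K+2$, and assume (a). Every sub-problem with $K+1$ sub-properties satisfies (I) or (II). Each $w_j$ determines its type and its coordinate, and any two indices lie in a common sub-problem. So all sub-problems have the same type, and we can use the same $z_j$ in all of them.

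In the first type, along each level set, every $z_j$ is an affine function of $z_1,\dots,z_{K-1}$, and every $\dd z_j$ is a constant combination of $\dd z_1,\dots,\dd z_K$. This is case (I) for the whole problem.

It remains to exclude the second type, where $K=3$ and $M\ge5$. The sub-problems $\{1,2,3,j\}$ give nonzero constants with
\[
z_j^2=A_jz_1^2+B_jz_2^2+C_jz_3^2\qquad(j=4,5).
\]
On a level set we have $z_3=az_1+bz_2$, and $z_4,z_5$ are also linear in $z_1,z_2$. So each right side, as a quadratic form in $z_1,z_2$, has zero discriminant. This simplifies to
\[
\frac{a^2}{A_j}+\frac{b^2}{B_j}+\frac1{C_j}=0\qquad(j=4,5).
\]
The two equations are not proportional, since otherwise $z_5^2/z_4^2$ would be constant, contrary to (R1). They therefore determine $(a^2,b^2)$ independently of the level. Then $(z_1,z_2,z_3)$ stays in a finite union of planes, which again contradicts (R1). \qed

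\section{Proofs of the corollaries}\label{app:cor}

\paragraph{Proof of Corollary~\ref{cor:linear}.}
(a) Squared errors satisfy (I) with $\bm z=\bm r$. For the converse we may assume $M=K+1$. The normal $\bm n$ is constant, so (S2), in the coordinates of Theorem~\ref{thm:rigid}(c), says that each ratio $w_jQ_j/(w_kQ_k)$ is constant along a level set. There $r_j$ and $r_k$ vary independently, so each $w_jQ_j$ is constant. In case (I) this makes $Q_j$ and $w_j$ constant. In case (II) it gives $P_j\propto Q_j^3$, which is impossible.

(b) In Theorem~\ref{thm:two}(a), $f$ is affine and $\bm n$ is constant. The condition is therefore that $w_k/w_j$ is constant in the direction $\bm v$, that is,
\[
v_j(\log w_j)'(r_j)=v_k(\log w_k)'(r_k).
\]
As $(r_j,r_k)$ are coordinates on $\Theta$, this holds exactly when both sides equal one constant $a$. \qed

\paragraph{Proof of Corollary~\ref{cor:scale}.}
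Suppose that the pattern holds. We may assume $M=K+1$. Let $\nu_j$ be the orders of the moments. For $\sigma$ near $1$, the points $(\sigma^{\nu_j}r_j^0)_j$ lie on the level set through $\bm\theta^0$.

If $K=2$, this level curve satisfies $r_k\propto r_j^{\nu_k/\nu_j}$. The exponent is positive and differs from one, so the relation is not M\"obius. This contradicts Theorem~\ref{thm:two}(a).

Let $K\ge3$. The normal at the rescaled point is proportional to $(\sigma^{-\nu_j}n_j(\bm\theta^0))_j$, so the products $r_jn_j$ keep constant ratios as $\sigma$ varies. Take $Q_j$ from Theorem~\ref{thm:rigid}(c), and put $R_j(r)=r\,w_j(r)Q_j(r)$. By (S2), the functions $R_j(\sigma^{\nu_j}r_j^0)$ also have constant ratios.

Near $r_j^0$, $R_j$ is a multiple of the rational function $r/Q_j^2$ or $rP_j/Q_j^3$. The order of growth $g_j$ of this rational function at infinity lies in $\{\pm1,\pm2\}$. After clearing denominators, the identities between these rational expressions extend analytically to all $\sigma>0$. Letting $\sigma\to\infty$ shows that $\nu_j|g_j|$ does not depend on $j$. So the $\nu_j$ take at most two values, which is a contradiction. \qed

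\paragraph{Proof of Corollary~\ref{cor:skew}.}
The first three models are covered by the case $K=2$ of Corollary~\ref{cor:scale}. A Beta distribution with mean $\mu$ and standard deviation $\sigma$ has skewness $2\sigma(1-2\mu)/(\mu-\mu^2+\sigma^2)$. So a level curve with $\tau\ne0$ is an arc of the nondegenerate hyperbola
\[
\tau(\mu-\mu^2+\sigma^2)=2\sigma(1-2\mu).
\]
At its two points at infinity, $\sigma/\mu$ tends to a real root $s$ of $\tau(1-s^2)=4s$. Near these points,
\[
r_1=\mu,\qquad r_2=\mu^2+\sigma^2\sim(1+s^2)\mu^2,\qquad
r_3=\mu^3+3\mu\sigma^2+\tau\sigma^3\sim\frac{(1+s^2)^2}{1-s^2}\,\mu^3 .
\]
Counting poles, $r_1,r_2,r_3$ are rational functions of degrees $2,4,6$ on the complex conic. A M\"obius relation between two of them on an arc would hold on the whole conic and force their degrees to be equal. Every box meets a level $\tau\ne0$, so the pattern fails by Theorem~\ref{thm:two}(a).

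Finally, we check that regular points are dense. In each model $(r_1,r_2)$ determines the parameters continuously, which gives (R2). A distribution with infinite support has its moment vector in the interior of the moment set, which gives (R3). The determinants in (R1) are analytic, so it suffices that none vanishes identically.

In the scale families this holds because $\gamma$ and the ratios $r_k^{1/k}/r_j^{1/j}$ are nonconstant functions of the shape parameter alone. For $\mathrm{Beta}(a,b)$, we saw that no $r_j$ is constant on a level curve with $\tau\ne0$, so $\dd r_j\wedge\dd\gamma\not\equiv0$. Also, $\log r_j=S_j(a)-S_j(a+b)$ with $S_j(x)=\sum_{l=0}^{j-1}\log(x+l)$. For $j\ne k$, the ratio $S_k'/S_j'$ tends to $1$ at zero and to $k/j$ at infinity. It is therefore nonconstant, and $\dd r_j\wedge\dd r_k\not\equiv0$. \qed

\end{document}
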